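# Convex Losses Are Exponentially Harder Than Linear Losses for σ-Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

For most kinds of regret, a learner that can handle linear losses can handle convex ones, by replacing each loss with a tangent. We ask whether the two problems are equally hard for *σ-regret*, the notion with which Gordon, Greenwald, Marks and Zinkevich define correlated equilibrium in convex games. They are not. For linear losses in $d$ dimensions, we show that the worst-case minimax σ-regret against an adaptive adversary is $d\sqrt T$, up to logarithmic factors. For convex losses, we show that it is $T/\mathrm{polylog}\,T$ on every convex body of dimension at least $C\log^{10}T$. So, polynomially many rounds suffice when payoffs are multilinear, while $\exp(d^{\Omega(1)})$ rounds can be necessary when they are multi-concave.

## 1 Introduction

Consider an agent that repeatedly chooses a point of a convex set $A\subset\mathbb R^d$, while other agents watch its past choices and react to them. Looking back, the agent may find a set $\sigma$ of actions and a single point $x$ such that it should have played $x$ whenever it played in $\sigma$. Gordon, Greenwald, Marks and Zinkevich [1] call the largest gain of this kind **σ-regret**. It is the strongest of the three types of regret that they introduce, and they use its transformations to define correlated equilibrium.

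Most of [1] concerns payoffs that are linear in the agent's own action. Its Section 5.2 carries the guarantees over to concave payoffs by means of supergradients, and notes that the authors' route to correlated equilibrium does not survive this step. Is that a defect of one algorithm, or is σ-regret really harder for convex losses than for linear ones?

Earlier work leaves both sides of this comparison open. To our knowledge, the published bounds on σ-regret all come from bounds on *swap* regret, which lets every action have its own replacement. These bounds grow polynomially with the number of corners of $A$ [1, 2], or have an exponent of $T$ that tends to $1$ with $d$ [3], or need $d^{\tilde O(1/\epsilon)}$ rounds to reach average regret $\epsilon$ [4, 5]. This route cannot give a polynomial bound, because swap regret needs exponentially many rounds even for linear losses [6]. That lower bound uses exponentially many replacements, so it does not apply to σ-regret. In one dimension, Hu, Schneider and Wu [7] show that Lipschitz convex losses cost at most a logarithmic factor more than linear ones.

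We settle both sides. For linear losses, we give an algorithm with σ-regret $O(d\sqrt T\log^2T)$ on every feasible region (Sec. 3), and a lower bound that matches it up to logarithms (Sec. 4.1). Thus σ-regret has the same worst-case rate as *linear* regret [8], the weakest of the three types in [1]. For convex losses, we show that every learner suffers $T/\mathrm{polylog}\,T$ until $T$ is exponential in a power of $d$ (Sec. 4.2). On one and the same region, of dimension $\Theta(\log^{10}T)$, the minimax σ-regret is therefore

$$\tilde O(\sqrt T)\ \text{ for linear losses},\qquad \tilde\Omega(T)\ \text{ for convex losses}.$$

No reduction from convex to linear losses can have polynomial overhead, whatever its running time.

## 2 Online convex programming

Let $A\subset\mathbb R^d$ be a convex body, and let $F$ be a set of functions from $A$ to $[0,1]$. We write $F_{\rm LIN}$ for the set of all affine such functions and $F_{\rm CVX}$ for the set of all convex ones.

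There are $T\ge4$ rounds, and $T$ is known. In round $t$ the learner picks $a_t\in A$ and the adversary picks $f_t\in F$; then both choices are revealed. Each side may randomize and may use the past, but neither sees the other's current draw.

A **σ-transformation** maps a set $\sigma\subseteq A$ to a point $x\in A$ and fixes everything else. Put

$$T_a=\{t: a_t=a\},\qquad R(a,x)=\sum_{t\in T_a}\big(f_t(a)-f_t(x)\big).$$

For a given target $x$, the best $\sigma$ consists of the played points with $R(a,x)>0$. So, writing $u_+=\max(u,0)$, the σ-regret is

$$\rho=\sup_{x\in A}\ \sum_a R(a,x)_+ . \tag{1}$$

As in [1], it is measured on the points actually played. The **minimax σ-regret** $V_T(A,F)$ is the infimum over learners of the supremum over adversaries of $\mathbb E\rho$.

The usual reduction hands a linear learner the tangent of $f_t$ at $a_t$. This tangent depends on the learner's current draw, an obstacle also noted in [7]. No learner can tolerate such dependence in general. On $[0,1]$, answer $a_t\ge1/2$ with the loss $a\mapsto a$, and answer $a_t<1/2$ with $a\mapsto1-a$. Then one of the targets $0$ and $1$ gives $\rho\ge T/4$. This example rules out one reduction, and Sec. 4.2 will rule out the others.

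## 3 Algorithm

Our algorithm needs only that $F$ lie in a known $p$-dimensional space of bounded functions. For $F_{\rm LIN}$ we have $p=d+1$. We may assume that $F$ contains all $[0,1]$-valued members of the space, so that it is convex and compact.

We first discretize. A subset of the unit ball of a $p$-dimensional normed space contains a $1/T$-cover of itself with at most $(2T+1)^p$ points. Apply this fact to $F$ under the sup norm, and to the evaluation functionals $f\mapsto f(x)$ under the dual norm. We get sets $G\subseteq F$ and $X\subseteq A$, each of size at most $(2T+1)^p$. Every $f\in F$ is within $1/T$ of some $g\in G$, and restricting $x$ to $X$ in Eq. 1 changes $\rho$ by at most $1$. We call the members of $G$ **forecasts**. Set

$$J=\lceil\log_2\sqrt T\,\rceil,\qquad \gamma_j=2^{j-J},\qquad \eta=\frac1{J\sqrt T},\qquad \tau=2p\ln(2T+1)+2\ln T .$$

Each distinct point that we play adds its own random fluctuation to Eq. 1, so we must play few points. We keep a growing set of **open** pairs $(a,j)\in X\times\{1,\dots,J\}$. The pairs at level $j$ are sampled densely enough to compete with all but a $2^{-j}$ fraction of the targets. Using one of them carries a fictitious surcharge $\gamma_j$, which will pay for its fluctuations. Fractions of targets are measured by a distribution $\nu_t$, which moves toward targets that we have served badly.

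Initially one arbitrary pair of level $1$ is open. Set $w_1(x)=1$ and $W(b,x)=1$ for all $x\in X$ and all pairs $b$. Let $\nu_t$ be $w_t$ normalized to sum to $1$, and let $\nu_0=0$. Round $t$ has three steps.

1. Open each pair $(a,j)$ independently with probability $1-\exp\big(-\tau2^j(\nu_t(a)-\nu_{t-1}(a))_+\big)$. Open pairs stay open.
2. For each $g\in G$, let $b(g)=(a(g),j(g))$ be an open pair minimizing $g(a)+\gamma_j$. Draw $g_t$ from a distribution $q_t$ described below. Set $b_t=(a_t,j_t)=b(g_t)$ and play $a_t$.
3. Observe $f_t$. For each $x\in X$, put
$$e_t(x)=(f_t-g_t)(a_t)-(f_t-g_t)(x),\qquad h_t(x)=\big(g_t(a_t)+\gamma_{j_t}-g_t(x)\big)_+ .$$
Set $w_{t+1}(x)=w_t(x)(1+\eta h_t(x))$, and multiply $W(b_t,x)$ by $1+\gamma_{j_t}e_t(x)/4$.

Note that $|e_t|\le2$ and $0\le h_t\le2$. For a pair $b$ of level $j$, let $Z(b,x)=\sum_{t:b_t=b}(e_t(x)-\gamma_j)$. Since $f_t(a_t)-f_t(x)\le e_t(x)-\gamma_{j_t}+h_t(x)$, we have

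$$\rho\le1+\max_{x\in X}\sum_bZ(b,x)_++\max_{x\in X}\sum_th_t(x). \tag{2}$$

Let $S$ be the sum of $2^{-j}$ over the pairs $(a,j)$ that are ever opened. The following lemma, proved in Appendix A, bounds both $S$ and the last term of Eq. 2.

**Lemma 1** *However the $q_t$ are chosen, $\ \mathbb E\max_x\sum_th_t(x)\le(2\tau+10)J\sqrt T$ and $\ \mathbb ES\le\frac12+6J\tau$.*

We choose $q_t$ to control the middle term. Consider the potential

$$Q=\frac1{|X|}\sum_{x\in X}\ \prod_{b=(a,j)}\big(1-2^{-j}+2^{-j}W(b,x)\big),$$

which starts at $1$. A round changes only one factor in each product. So, if the forecast is $g$ and the loss is $f$, then $Q$ is multiplied by $1+\Delta(g,f)$, where

$$\Delta(g,f)=\sum_x c_x(g)\big[(f-g)(a(g))-(f-g)(x)\big].$$

The coefficients $c_x(g)$ are nonnegative, do not depend on $f$, and sum to at most $1/4$. Hence $\Delta$ is affine in $f$, and for every $f\in F$ some $g\in G$ has $\Delta(g,f)\le1/(2T)$. By the minimax theorem, there is a distribution $q_t$ on $G$ with $\mathbb E_{g\sim q_t}\Delta(g,f)\le1/(2T)$ for all $f\in F$. With this choice, the final value of $Q$ satisfies $\mathbb EQ\le e^{1/2}$.

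It remains to relate $Q$ to Eq. 2. Let $b$ have level $j$, and write $s=2^{-j}\le1/2$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the final weights satisfy $W(b,x)\ge\exp(\gamma_jZ(b,x)/4)$. By the weighted AM–GM inequality,

$$1-s+sW(b,x)\ \ge\ \max\{W(b,x)^s,\ 1-s\}\ \ge\ \exp\big(2^{-J-2}Z(b,x)_+-2s\big).$$

Unopened pairs contribute factors equal to $1$. Multiplying over pairs, we get

$$\max_x\sum_bZ(b,x)_+\le2^{J+2}\big(\ln|X|+\ln Q+2S\big).$$

Now $2^{J+2}\le8\sqrt T$, $\ln|X|\le\tau$, and $\mathbb E\ln Q\le1/2$. By Lemma 1, every term of Eq. 2 has expectation $O(J\tau\sqrt T)$. This establishes

**Theorem 2** *If $F$ lies in a $p$-dimensional space, then $V_T(A,F)=O(p\sqrt T\log^2T)$, with an absolute implied constant. In particular, $V_T(A,F_{\rm LIN})=O(d\sqrt T\log^2T)$ for every convex body $A\subset\mathbb R^d$.*

## 4 Lower bounds

### 4.1 Linear losses

External regret for $F_{\rm LIN}$ is $\tilde O(\sqrt{dT})$ on every body, so one might hope to remove a factor of $\sqrt d$ from Theorem 2. The next theorem, proved in Appendix B, shows that this is impossible.

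**Theorem 3** *There is a constant $c>0$ such that, for each $d\ge4$, some product $A\subset\mathbb R^d$ of a simplex and a cube satisfies $V_T(A,F_{\rm LIN})\ge c\,d\sqrt{T/\log T}$ for all $T\ge d^4$.*

### 4.2 Convex losses

**Theorem 4** *There are constants $c,C>0$ such that, for all $T\ge4$, every convex body $A$ of dimension $d\ge C\log^{10}T$ satisfies*

$$V_T(A,F_{\rm CVX})\ge\frac{cT}{(\log T)^C}.$$

*If $A$ is the Euclidean unit ball, the losses can be taken to be $1$-Lipschitz.*

Lower bounds for swap regret attach a different replacement to each node of a large random tree [4, 5, 6]. We need a single target to do the work of many of these replacements at once. Our target is a Gaussian vector. Each node has a direction, and we truncate the loss so that any vector with a moderately large component in that direction is a perfect replacement for the node. A Gaussian vector passes this test for a noticeable fraction of all nodes.

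The learner could play such a vector too. But a vector that passes many *future* tests must be long. A convex function can penalize exponentially many given long vectors while nearly vanishing on a typical Gaussian vector. So, the learner can use each long vector only once.

**Parameters.** The notation from here on is independent of Sec. 3. Let $D=\lfloor\log_2T\rfloor\ge2$, and set

$$\epsilon=\frac1{2D},\qquad q=\frac1D,\qquad s=\frac{q\epsilon}2,\qquad\delta=\frac{s\epsilon}8=\frac1{64D^3},$$

$$r=2+\sqrt{2\ln(2^D/\delta^2)},\qquad\alpha=\frac{\delta}{r\sqrt{D+1}},\qquad k=\big\lceil2\alpha^{-2}\ln(4^{D+2}/\delta)\big\rceil .$$

Let $h>1$ be the number that a standard Gaussian exceeds with probability $\delta$. Put $m=(D+1)(k+1)$. Since $r=O(\sqrt D)$ and $k=O(D^9)$, we have $m=O(D^{10})$.

For now, an action is a point $a=(\lambda,y)\in\mathbb R^m$. Here $\lambda$ is a probability vector on $\{0,\dots,D\}$, and $y=(y_0,\dots,y_D)$ with each $y_i\in\mathbb R^k$. Call $a$ **long** if $\|y\|>r$ and **short** otherwise, where $\|\cdot\|$ is the Euclidean norm.

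**The tree.** The root has depth $0$. Each node of depth less than $D$ independently has one child with probability $q$, and two children otherwise. The number $N$ of leaves satisfies

$$N\le2^D,\qquad\mathbb EN=(2-q)^D\ge2^{D-1}.$$

In round $t\le N$, the **active** nodes are the $t$-th leaf from the left and its ancestors. Write $v(t,i)$ for the active node of depth $i$. Each node $v$ has an independent direction $\theta_v$, uniform in $\{\pm k^{-1/2}\}^k$.

The adversary generates all of this lazily. It draws $\theta_v$ in the first round in which $v$ is active, independently of that round's play. It decides whether $v$ has a second child only after the last round of the first child.

**The losses.** Write $y^u$ for the second component of $a_u$. For $t\le N$, define

$$\kappa_t(y)=\max_{u<t:\ a_u\text{ long}}\Big(\frac{y\cdot y^u}{\|y^u\|}-r+2\Big)_+ ,$$

$$f_t(\lambda,y)=\kappa_t(y)+\sum_{i=0}^D\Big[-i\epsilon\lambda_i+\big(\lambda_i-\theta_{v(t,i)}\cdot y_i/h\big)_+\Big], \tag{3}$$

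where an empty maximum is $0$. Each $f_t$ is convex on $\mathbb R^m$, vanishes at the origin, and is $\Lambda$-Lipschitz with $\Lambda=3(D+1)$. After round $N$ the loss is zero, and we drop those rounds from the sets $T_a$. We will rescale the losses to $[0,1]$ at the end.

Let $\mathcal E$ be the event that both of the following hold:

- $|\theta_u\cdot\theta_v|\le\alpha$ for all distinct nodes $u,v$.
- $|\theta_v\cdot y_i^t|\le\alpha\|y^t_i\|$ whenever $v$ has depth $i$ and first becomes active in round $t$ or later.

There are at most $4^{D+1}$ conditions, and each compares a direction with a vector fixed before that direction is drawn. By Hoeffding's inequality each fails with probability at most $2e^{-k\alpha^2/2}$. So, $\Pr(\mathcal E)\ge1-\delta$.

**The comparison.** Define the **ideal loss** of a node $v$ of depth $i$ by

$$c_t(v)=-i\epsilon+\mathbf 1[v\text{ is not active in round }t].$$

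Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$, independent of the game. Let $x_i(\xi)$ be the action with $\lambda_i=1$, $y_i=\xi$, and all other coordinates zero. Our first lemma says that this random target imitates any given node with probability $\delta$.

**Lemma 5** *Fix a play of the game in $\mathcal E$, a node $v$ of depth $i$, and a round $t\le N$. Then*

$$\mathbb E_\xi\big[f_t(x_i(\xi))\ \big|\ \theta_v\cdot\xi\ge h\big]\le c_t(v)+3\delta .$$

The second says that the learner has large regret if each played point may be replaced by its own ideal node. Put

$$\Gamma_a=\sum_{t\in T_a}f_t(a)-\min_v\sum_{t\in T_a}c_t(v).$$

**Lemma 6** *For every learner there is a random variable $Y\le2^D$ with $\mathbb EY\ge8\delta\,\mathbb EN$, such that $\sum_a\Gamma_a\ge Y-\delta N$ on $\mathcal E$.*

These lemmas are proved in Appendices C and D. To combine them, let $i$ be uniform on $\{0,\dots,D\}$, and put

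$$U=\mathbb E_{i,\xi}\sum_aR(a,x_i(\xi))_+\ \ge0 .$$

For each played $a$, let $v$ attain the minimum in $\Gamma_a$. With probability $\delta/(D+1)$, the index $i$ is the depth of $v$ and $\theta_v\cdot\xi\ge h$. Keep only this event in the term for $a$. On $\mathcal E$, the lemmas then give

$$U\ge\frac\delta{D+1}\sum_a\big(\Gamma_a-3\delta|T_a|\big)\ge\frac{\delta}{D+1}(Y-4\delta N).$$

Also, $\mathbb E[\mathbf 1_{\mathcal E}(Y-4\delta N)]\ge4\delta\,\mathbb EN-\delta2^D\ge\delta2^D$. Therefore

$$\mathbb EU\ge\frac{\delta^22^D}{D+1}. \tag{4}$$

**The feasible region.** Let $B$ be the set of actions with $\|y\|\le r_1$, where $r_1=k\Lambda(D+1)/\delta^2$. Projecting $x_i(\xi)$ onto $B$ moves it by $(\|\xi\|-r_1)_+\le\|\xi\|^2/(4r_1)$, and this bound has mean $k/(4r_1)$. The function $x\mapsto\sum_aR(a,x)_+$ is $2^D\Lambda$-Lipschitz. So, projecting the targets loses at most a quarter of the bound in Eq. 4, and every learner on $B$ has

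$$\mathbb E\rho\ge\frac{3\delta^22^D}{4(D+1)} . \tag{5}$$

Now let $A$ be any convex body of dimension $d\ge m$. John's theorem says that every convex body in $\mathbb R^m$ has an affine image that contains the unit ball and lies in the concentric ball of radius $m$. So, there is an affine map $P:\mathbb R^d\to\mathbb R^m$ such that $P(A)$ contains the ball of radius $r_1+1$ about the origin and lies in the one of radius $m(r_1+1)$. In particular $B\subseteq P(A)$.

Let $\Pi$ be the Euclidean projection onto $B$. Against a learner on $A$, run the above adversary on the points $\Pi Pa_t$, and charge the convex losses

$$\tilde f_t(a)=f_t(Pa)+\Lambda\,\mathrm{dist}(Pa,B).$$

Then $\tilde f_t(a)\ge f_t(\Pi Pa)$, with equality when $Pa\in B$. Given $\sigma\subseteq B$ and $x\in B$, take the preimage of $\sigma$ under $\Pi P$, and a preimage in $A$ of $x$ under $P$. The resulting σ-transformation of $A$ gains at least as much as the original one. So, Eq. 5 holds on $A$ as well.

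Finally, $|\tilde f_t|\le3\Lambda m(r_1+1)$ on $A$. Dividing by twice this number and adding $1/2$ puts the losses in $F_{\rm CVX}$, at the cost of a factor polynomial in $D$. On the unit ball we can take $P$ to be $r_1+1$ times a coordinate projection, and the rescaled losses are then $1$-Lipschitz. Since $2^D>T/2$, Theorem 4 follows. □

## 5 Equilibria and regret

Consider a game with payoffs $r_i\in[0,1]$. For a distribution over joint actions, let player $i$'s **incentive** be the supremum of $\mathbb E[r_i(\phi(a_i),a_{\neg i})-r_i(a)]$ over σ-transformations $\phi$. The correlated equilibria of [1] are the distributions under which no player has a positive incentive.

In repeated play, player $i$ faces the losses $1-r_i(\cdot,a^t_{\neg i})$. Its incentive under the empirical distribution of play is its σ-regret divided by $T$. So, Theorem 2 gives

**Corollary 7** *Suppose that a player has a $d$-dimensional feasible region and a multilinear payoff, and runs the algorithm of Sec. 3 with private randomness. Whatever the other players do, its expected incentive under the empirical distribution of play is at most $\beta$ after $T=\tilde O(d^2/\beta^2)$ rounds.*

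If the payoff is a polynomial of degree $\ell$ in the player's own action, the same holds with $\binom{d+\ell}{\ell}$ in place of $d$.

Concavity alone gives no such guarantee. Let the opponent's action be a function $f\in F_{\rm CVX}$, and let the player's payoff be $1-f(a)$, which is concave in $a$ and affine in $f$. Theorem 4 gives

**Corollary 8** *In this game, on any $d$-dimensional convex body, guaranteeing expected incentive at most $\beta$ against every opponent takes $\exp\big(\Omega(\min\{d^{1/10},\beta^{-1/C}\})\big)$ rounds, for all large $d$ and small $\beta$.*

The opponent here has a very rich action set, and some richness is necessary. By Theorem 2, any class of losses that witnesses Theorem 4 must span a space of dimension $\sqrt T/\mathrm{polylog}\,T$.

## 6 Discussion

External and linear regret have polynomial rates for both linear and convex losses, and swap regret has a polynomial rate for neither. We have shown that σ-regret behaves like linear regret for linear losses and like swap regret for convex ones. The difficulty that [1] met with concave payoffs is thus shared by every learner that seeks a polynomial rate.

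Several ingredients are borrowed. In Sec. 3, the open pairs at each level form an $\epsilon$-net in the sense of Haussler and Welzl [9]. Alternating between sampling and reweighting follows Clarkson [10], and sampling the increments of a weight function is familiar from online set cover [11]. Responding to a forecast chosen by the minimax theorem is the method of Noarov, Ramalingam, Roth and Xie [12]. It is combined with bins at several scales in [7]. The update of $W$ is the Prod update [13].

Theorem 3 builds on the device of blocking heavily used actions [2, 14], and a similar product region appears in [8]. The tree of Theorem 4 is a variant of those in [4, 5], and its encoding by nearly orthogonal vectors follows [6]. The split into long and short points is suggested by Matoušek's lower bound for weak $\epsilon$-nets in high dimension [15]. The new step is to use that split, together with truncated losses, to merge exponentially many replacements into one.

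Our results concern the number of rounds. The algorithm keeps tables of size $T^{O(p)}$, and we make no claim that it is computationally efficient. Both lower bounds use an adversary that reacts to past plays, as an opponent in a repeated game may. We have not optimized the exponent $1/10$. Finally, Theorem 4 does not determine the exponent of $T$ for convex losses when $d\ge2$ is fixed and $T\to\infty$; we leave that question open.

## References

[1] G. Gordon, A. Greenwald, C. Marks, and M. Zinkevich. No-regret learning in convex games. Technical Report CS-07-10, Brown University, 2007.

[2] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

[3] M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, and Y. Teng. Full swap regret and discretized calibration. In *ALT*, 2025.

[4] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In *STOC*, 2024.

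[5] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*, 2024.

[6] C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv:2406.13116, 2024.

[7] L. Hu, J. Schneider, and Y. Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862, 2026.

[8] I. Anagnostides, G. Farina, M. Fishelson, H. Luo, and J. Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

[9] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[10] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[11] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39, 2009.

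[12] G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. In *ICML*, 2025.

[13] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[14] S. Ito. A tight lower bound and efficient reduction for swap regret. In *NeurIPS*, 2020.

[15] J. Matoušek. A lower bound for weak ε-nets in high dimension. *Discrete & Computational Geometry*, 28, 2002.

## A Proof of Lemma 1

Let $\mu_t=\sum_{u\le t}(\nu_u-\nu_{u-1})_+$. This is a measure on $X$ with $\mu_t\ge\nu_t$, and it is determined before step 1 of round $t$. For a fixed set $K\subseteq X$ and level $j$, the process

$$\mathbf 1[\text{no pair in }K\times\{j\}\text{ is open after step 1 of round }t]\cdot\exp\big(\tau2^j\mu_t(K)\big)$$

is therefore a nonnegative martingale with initial value at most $1$. By Markov's inequality, the probability that $\nu_t(K)\ge2^{-j}$ while no pair in $K\times\{j\}$ is open is at most $e^{-\tau}$.

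Apply this to all levels and to all sets $K_{g,x}=\{a\in X:g(a)\le g(x)\}$, with $g\in G$ and $x\in X$. In a given round, the probability of any failure is at most $|G||X|Je^{-\tau}\le1/T$.

Suppose that there is no failure in round $t$, and put $u(x)=\nu_t(K_{g_t,x})$. If $u(x)\ge2^{-j}$ with $1\le j\le J$, then some open pair $(a,j)$ has $g_t(a)\le g_t(x)$. By the choice of $b_t$, this gives $h_t(x)\le\gamma_j$. In every case $h_t(x)\le2=\gamma_{J+1}$.

Moreover, $\nu_t\{x:u(x)<2^{-j}\}<2^{-j}$. Indeed, if this set is nonempty, it lies in $K_{g_t,x}$ for a member $x$ that maximizes $g_t$. Hence

$$\nu_t\cdot h_t\le\gamma_1+\sum_{j=1}^J\gamma_{j+1}2^{-j}=2(J+1)2^{-J}.$$

Let $H=\sum_t\nu_t\cdot h_t$. Allowing for failures, $\mathbb EH\le2(J+1)\sqrt T+2\le5J\sqrt T$.

The total weight $\sum_xw_{T+1}(x)$ is at most $|X|e^{\eta H}$. Since $\eta h_t\le1$, we also have $\ln w_{T+1}(x)\ge\frac\eta2\sum_th_t(x)$. So, $\max_x\sum_th_t(x)\le2\tau/\eta+2H$, which gives the first claim.

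The total weight never decreases, so $\nu_{t+1}\le\nu_t(1+\eta h_t)$. It follows that $\mathbb E\mu_T(X)\le1+\eta\,\mathbb EH\le6$. The expected number of pairs opened by step 1 at level $j$ is at most $\tau2^j\,\mathbb E\mu_T(X)$. Multiplying by $2^{-j}$, summing over $j$, and adding the initial pair gives the second claim. □

## B Proof of Theorem 3

Set

$$m=2\lfloor d/4\rfloor,\quad k=\lceil8\ln T\rceil,\quad E=1+\lfloor d/(2k)\rfloor,\quad K=Em/2,\quad z=\big\lceil\sqrt{2T/K}\,\big\rceil .$$

Then $d^2/(16k)\le K\le d^2$. Since $T\ge d^4$, we have $m\le z\le2\sqrt{2T/K}$.

An action is a triple $a=(\lambda,y,w)$, where $\lambda$ is a probability vector on $m$ indices, $y\in[-1,1]$, and $w\in[0,1]^{d-m}$. This region has dimension $d$. Inside $w$ we mark disjoint blocks $w_2,\dots,w_E$ of $k$ coordinates each.

**The adversary.** Play proceeds in at most $E$ epochs. At the start of epoch $e\ge2$, the adversary chooses $s_e\in\{0,1\}^k$ such that $\|w_e-s_e\|_1\ge k/4$ for every point played so far. Such a choice exists: there are fewer than $T$ points, and by Hoeffding's inequality a uniform $s_e$ fails for a given one with probability at most $e^{-k/8}\le1/T$.

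Each epoch starts with an empty set $I$ of **blocked** indices. Its losses are

$$f_t(\lambda,y,w)=\sum_{i\in I}\lambda_i+\xi_ty+\frac8k\|w_e-s_e\|_1,$$

where the $\xi_t$ are independent uniform signs, and the last term is omitted for $e=1$. These functions are affine on $A$ and take values in $[-1,10]$, so rescaling them costs a factor of $11$. If all $E$ epochs end, the remaining losses are zero and we ignore those rounds. Let $N\le T$ be the number of rounds that are not ignored.

Let $Z_a$ be the running sum of the $\xi_t$ over the plays of $a$. A point is **fresh** until $|Z_a|$ reaches $z$ or the epoch of its first play ends, and it is **stale** afterwards. When $|Z_a|$ reaches $z$ for a fresh point, we record a **strike** and add to $I$ an index at which its $\lambda$ is largest. An epoch ends after $m/2$ strikes.

**The targets.** Let $x_{i,u}$ have $\lambda_i=1$, $y=u\in\{\pm1\}$, and $w_e=s_e$ for every epoch $e\ge2$ that was reached. Its other coordinates are zero. Let $n_a$ count the stale plays of $a$, and let $y_a$ be its $y$-coordinate. If $i$ is never blocked in the epoch of the first play of $a$, then

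$$R(a,x_{i,u})\ge n_a/m+Z_a(y_a-u).$$

To see this, consider the first and third terms of the loss. In that epoch they vanish at the target. At $a$ they are nonnegative, and sum to at least $1/m$ once $a$ is stale. In later epochs they sum to at most $1$ at the target and to at least $2$ at $a$.

At least half of the indices $i$ qualify, and one of the two signs $u$ has $-Z_au=|Z_a|$. Averaging $\sum_aR(a,x_{i,u})_+$ over $i$ and $u$ gives

$$\rho\ge\frac14\sum_a\big(n_a/m+Z_ay_a+|Z_a|\big).$$

The sum $\sum_aZ_ay_a=\sum_{t\le N}\xi_ty_{a_t}$ has mean zero.

**The estimate.** Let $\psi(Z)=Z^2/(2z)$ for $|Z|\le z$, and $\psi(Z)=|Z|-z/2$ otherwise. This function is convex and at most $|Z|$. In conditional expectation, a fresh play increases $\sum_a(n_a/m+\psi(Z_a))$ by $1/(2z)$, and a stale play increases it by at least $1/m\ge1/(2z)$. So, $\mathbb E\rho\ge\mathbb EN/(8z)$.

Let $Z'_a$ be the sum of the $\xi_t$ over the fresh plays of $a$. Then $\mathbb E\sum_a(Z_a')^2\le T$. If all the epochs end, there have been $K$ strikes, and $\sum_a(Z'_a)^2\ge Kz^2\ge2T$. This has probability at most $1/2$, so $\mathbb EN\ge T/2$. Therefore

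$$\mathbb E\rho\ge\frac T{16z}=\Omega(\sqrt{KT})=\Omega\big(d\sqrt{T/\log T}\big).\qquad\square$$

## C Proof of Lemma 5

We use two facts about a standard Gaussian $Z$. First, $\mathbb E(Z-b)_+\le e^{-b^2/2}$ for $b\ge0$. Second, $\Pr(Z\ge h+u)\le e^{-hu}\delta$ for $u\ge0$, so that $\mathbb E(Z-h)_+\le\delta/h\le\delta$. Both expectation bounds remain true if $Z$ is multiplied by a number in $[0,1]$.

At $x_i(\xi)$, each inner product $y\cdot y^u/\|y^u\|$ is a centered Gaussian of variance at most $1$. So, $\kappa_t$ has mean at most $2^De^{-(r-2)^2/2}=\delta^2$. It is nonnegative, and we condition on an event of probability $\delta$. Its conditional mean is therefore at most $\delta$.

In the sum in Eq. 3, the terms of depths other than $i$ vanish. The remaining term is $-i\epsilon+(1-\theta_{v(t,i)}\cdot\xi/h)_+$. If $v$ is active, then $v(t,i)=v$ and the positive part is zero on the conditioning event.

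If $v$ is not active, write

$$\theta_{v(t,i)}\cdot\xi=\beta Z_1+\sqrt{1-\beta^2}\,Z_2,$$

where $Z_1=\theta_v\cdot\xi$, the variable $Z_2$ is an independent standard Gaussian, and $|\beta|\le\alpha$ by $\mathcal E$. When $Z_1\ge h$, the positive part is at most

$$\big(1-\sqrt{1-\beta^2}\,Z_2/h\big)_++\alpha Z_1/h .$$

By the identity $(1-u)_+=1-u+(u-1)_+$, the first summand has mean at most $1+\delta$. The second has conditional mean at most $\alpha(h+1)/h\le2\alpha\le\delta$. Adding the bound for $\kappa_t$ completes the proof. □

## D Proof of Lemma 6

Let $\mathcal F_t$ record everything generated up to and including $a_t$, but not the directions drawn in round $t$. The event $\{t\le N\}$ belongs to $\mathcal F_t$. For $t\le N$ we will define $Y_t\le1$ such that $\mathbb E[Y_t\mid\mathcal F_t]\ge s\epsilon=8\delta$, and such that on $\mathcal E$, for every played $a$,

$$\Gamma_a\ge\sum_{t\in T_a}(Y_t-\delta). \tag{6}$$

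Then $Y=\sum_{t\le N}Y_t$ has the required properties. Fix $a=(\lambda,y)$, let $t_0$ be the round of its first play, and let $n=|T_a|$.

**Long points.** For $t\in T_a$, put $Y_t=\epsilon\,\mathbf 1[\theta_{v(t,D)}\cdot y_D\le0]$. The leaf's direction is new in each round and is symmetric. So, $\mathbb E[Y_t\mid\mathcal F_t]\ge\epsilon/2\ge s\epsilon$.

Compare $a$ with the leaf $v=v(t_0,D)$. In round $t_0$,

$$f_{t_0}(a)-c_{t_0}(v)\ge\epsilon(1-\lambda_D)+(\lambda_D-\theta_v\cdot y_D/h)_+\ge Y_{t_0}.$$

In later rounds $\kappa_t(y)\ge2$. Thus $f_t(a)\ge2-D\epsilon$ while $c_t(v)=1-D\epsilon$, and the difference is at least $1\ge Y_t$. This proves Eq. 6 for long points.

**Short points.** For $i<D$, let $u_i=v(t_0,i)$. Let $O_i$ indicate that $u_i$ has only one child, and let $I_{t,i}$ indicate that the first child of $u_i$ is active in round $t$. For $t\in T_a$, put

$$Y_t=s\epsilon+\sum_{i<D}\lambda_iI_{t,i}\big((1-s)\epsilon\,O_i-s\big).$$

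Clearly $Y_t\le\epsilon$. The quantities $\lambda_i$ and $I_{t,i}$ are determined by $\mathcal F_t$. When $I_{t,i}=1$, the coin that determines $O_i$ has not yet been tossed, so $O_i$ has conditional mean $q$. Since $(1-s)\epsilon q\ge s$, we get $\mathbb E[Y_t\mid\mathcal F_t]\ge s\epsilon$.

Now assume $\mathcal E$, and let $t\in T_a$. If $i=D$, or if $i<D$ and $u_i$ is no longer active, then $v(t,i)$ first became active in round $t_0$ or later. The corresponding positive part in Eq. 3 is then at least $\lambda_i-\alpha\|y_i\|$. The other positive parts, and $\kappa_t$, are nonnegative. Also, $\alpha\sum_i\|y_i\|\le\alpha r\sqrt{D+1}=\delta$. Since $1-D\epsilon=1/2$, we obtain

$$f_t(a)\ge\sum_{i<D}\lambda_ic_t(u_i)+\lambda_D/2-\delta .$$

Write $L(v)=\sum_{t\in T_a}c_t(v)$ and $L^*=\min_vL(v)$. The root is always active, so $L^*\le0$. Summing over $T_a$,

$$\Gamma_a+\delta n\ge\sum_{i<D}\lambda_i\big(L(u_i)-L^*\big)+\lambda_Dn/2 . \tag{7}$$

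Let $n_i=\sum_{t\in T_a}I_{t,i}\le n$. If $u_i$ has one child, that child is active exactly when $u_i$ is, so $L(u_i)-L^*\ge\epsilon n$. If it has two, comparison with the second child gives

$$L(u_i)-L^*\ge\max\{0,\ \epsilon n-n_i\}\ge s(\epsilon n-n_i).$$

In both cases,

$$L(u_i)-L^*\ge s\epsilon n+n_i\big((1-s)\epsilon\,O_i-s\big).$$

Substituting this into Eq. 7, and using $1/2\ge s\epsilon$ for the last term, gives Eq. 6. □
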